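\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\gd}{\gamma_{\mathrm{d}}}
\newcommand{\bone}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\distd}{\mathrel{\stackrel{\mathcal{D}}{=}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\allowdisplaybreaks

\title{What pairs of locations reveal about the motion of extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
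\maketitle

\begin{abstract}
Dependence among space-time extremes is usually assessed two locations at a time, by pairwise likelihood or by waiting times between threshold exceedances. In the max-stable velocity process of Johndrow and Wolpert, extremes are caused by elliptical storms with random shapes and velocities. We ask what can be learned about the velocities from the laws of the complete time series at all pairs of locations, or more generally at all sets of $k$ locations in $\bbR^d$.

The answer has three cases and is the same for every kernel. Sets of $d+1$ locations determine the joint distribution of shape and velocity, even if only the exceedances of one threshold are recorded. Sets of $d$ locations determine the distribution of the unoriented axis of motion. This is sharp: any two velocity distributions with positive continuous densities and the same axis distribution can be given shapes that make them exactly indistinguishable. With fewer than $d$ locations, the same holds with no condition on the axis.

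In the plane, therefore, pairs of locations identify the line along which storms travel, but neither their speed nor which way they go. We give an explicit model in which every storm moves east and yet all waiting time distributions are symmetric in the two locations. We also show that the mean velocity is unidentified at every model with a continuous density. For the Gaussian kernel, the smallest order of composite likelihood that identifies the model is $d+1$.
\end{abstract}

\section{Introduction}

In many studies of extremes, a process $Y(x,t)$ is recorded over a long period at a network of locations $x_1,\ldots,x_n$, and the large values are caused by events that move. Rain cells cross a network of gauges, and waves of activity cross an array of electrodes. One would like to know how fast these events travel and in which direction.

Inference in this setting is mostly based on pairs. Max-stable models are commonly fitted by pairwise likelihood \citep{padoan2010,davis2013b,huser2014}. Johndrow and Wolpert \citep{jw} proposed instead to use the waiting time $Z(x_1,x_2)$ from an exceedance at $x_1$ to the next exceedance at $x_2$. Their dependence measure $\gd(x_1,x_2)$ is not symmetric, and they read its asymmetry as information about the order in which extremes occur. To study it they introduced the \emph{max-stable velocity} (MSV) process, in which each storm has a velocity $v$ and a shape matrix $\Lambda$ drawn from an arbitrary joint law $\pi(dv\,d\Lambda)$. They related waiting times to storm speed, and noted that their formula for the bivariate distributions could serve as the basis of a composite likelihood.

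Here we ask whether pairs of locations determine the law of $v$ at all. We grant a pairwise method as much as it could use, namely the joint law of the two complete time series at every pair of locations. This includes every bivariate distribution at every lag, and every waiting time distribution at every threshold. We then ask the same question for sets of $k$ locations in $\bbR^d$.

Our main result, Theorem \ref{thm:main}, says exactly which pairs of velocity laws with positive continuous densities can be confused. If $k\ge d+1$, they must be equal. If $k=d$, they must give the same law to the unoriented line $\bbR v$, and nothing else is required. If $k\le d-1$, there is no condition. For rain gauges in the plane, pairs identify only the axis of motion. For electrodes in a three-dimensional tissue, pairs do not identify even that. The negative results rest on the fact that a random rotation and a random orientation-reversing isometry look alike on every hyperplane, although the storms built from them move differently.

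The MSV process descends from the spectral representation of de Haan \citep{dehaan1984} and the storm model of Smith \citep{smith1990}. Moving rain cells appear in Cox and Isham \citep{cox1988}, and other space-time max-stable models in \citep{davis2013a,huser2014,embrechts2016}. Earlier work on the order of a composite likelihood concerns finite-dimensional families. There pairs typically identify the parameters \citep{davis2013b}, and higher orders improve efficiency. Genton, Ma and Sang \citep{genton2011} obtained the likelihood of Smith's model at up to $d+1$ sites and measured the gain from using triples; see also \citep{castruccio2016}.

The closest identifiability results are these. Engelke, Kabluchko and Schlather \citep[Theorem 2.5]{engelke2015} proved that a bivariate max-mixture of H\"usler--Reiss distributions determines its mixing measure. For the Gaussian MSV process this gives the law of one scalar at each space-time lag, and leaves open what these laws say about $\pi$. Strokorb, Ballani and Schlather \citep{strokorb2015} found essentially different max-stable processes with the same tail correlation function. The processes we construct share all their $d$-location time series laws, and have prescribed velocity distributions. The recent preprint \citep{hrbs} studies which margins single out one fixed H\"usler--Reiss law among max-stable laws. Affinely spanning sets of sites also play a role there, but the law to be recovered has no random shape or velocity.

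It has long been known that an elongated pattern may appear to move in a direction other than its true one. This is the aperture problem in vision \citep{adelson1982}, and it is corrected for in the measurement of drift by spaced receivers \citep{briggs1950,phillips1955}. When there is a single shape, that correction needs only pairwise information. The obstruction found here is different: it comes from dependence between shape and velocity across storms, and it survives the use of all pairs. It is closer in spirit to the failure of plane sections to determine a population of spheroids \citep{cruz1976}.

\section{Observing a max-stable velocity process at $k$ locations}

\subsection{The model}
Fix $d\ge2$, constants $\beta,\delta>0$, and a continuous probability density $\varphi$ on $\bbR^d$ that is a non-increasing function of $|z|$. Let $\cP^d$ be the cone of positive-definite matrices, and put $\varphi_\Lambda(z):=(\det\Lambda)^{1/2}\varphi(\Lambda^{1/2}z)$. An \emph{attribute law} is a probability measure $\pi$ on $\cA:=(\bbR^d\setminus\{0\})\times\cP^d$. Thus we assume that every storm moves. The MSV process of \citep{jw} is
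\begin{equation}\label{eq:msv}
Y(x,t):=\sup_j\; u_j\,\varphi_{\Lambda_j}\big(x-\xi_j-v_j(t-\sigma_j)\big)\,\bone{\sigma_j\le t<\sigma_j+\tau_j},
\end{equation}
where the storms $\omega_j=(u_j,\xi_j,\sigma_j,\tau_j,v_j,\Lambda_j)$ form a Poisson process on $\bbR_+\times\bbR^d\times\bbR\times\bbR_+\times\cA$ with intensity
\[
\nu(d\omega):=\beta u^{-2}du\;d\xi\;d\sigma\;\delta e^{-\delta\tau}d\tau\;\pi(dv\,d\Lambda).
\]
We hold $\beta,\delta,\varphi$ fixed and treat $\pi$ as unknown. The \emph{velocity law} is the law of $v$ under $\pi$, and the \emph{axis law} is the law of the line $\bbR v$.

For a threshold $y>0$, the waiting times of \citep{jw} are
\[
V(x):=\inf\{t>0:Y(x,t)>y\},\qquad
Z(x_1,x_2):=\inf\{t>V(x_1):Y(x_2,t)>y\}-V(x_1),
\]
and $\gd(x_1,x_2)$ is a distance between the laws of $V(x_2)$ and $Z(x_1,x_2)$.

\subsection{Equivalent attribute laws}
We call two attribute laws \emph{$k$-equivalent} if, for every choice of $x_1,\ldots,x_k\in\bbR^d$, they give the same law to the process
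\[
\big\{\big(Y(x_1,t),\ldots,Y(x_k,t)\big)\big\}_{t\in\bbR}.
\]
In particular, $2$-equivalent laws give the same distribution to $Z(x_1,x_2)$ for all locations and thresholds.

It is convenient to encode the attributes of a storm in the quadratic form
\begin{equation}\label{eq:Q}
Q(x,t):=(x-tv)'\Lambda(x-tv)=c\,(t-p'x)^2+x'Rx
\end{equation}
on $\bbR^{d+1}$, where
\[
c:=v'\Lambda v,\qquad p:=\Lambda v/c,\qquad R:=\Lambda-c\,pp'.
\]
The form $Q$ has rank $d$ and determines $(v,\Lambda)$. The number $c$ controls the duration of a storm's passage over a location. The \emph{slowness} $p$ gives the lag $p'(x_2-x_1)$ between the times of closest approach to two locations. The matrix $R$ is positive semidefinite, and its kernel is the axis $\bbR v$.

\subsection{A first example: an undetectable wind}\label{sec:first}
Take $d=2$ and $\epsilon>0$. Let $\theta$ be a uniform angle, and set
\[
A:=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&1+\cos\theta\end{pmatrix}
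\begin{pmatrix}1&0\\0&1/\epsilon\end{pmatrix},\qquad
\Lambda:=A'A,\qquad v:=\begin{pmatrix}1\\-\epsilon\tan(\theta/2)\end{pmatrix}.
\]
Every storm has eastward velocity component exactly one. For small $\epsilon$, nearly all storms head nearly due east.

Now $Av=e_1$, the first coordinate vector. Fix a separation $h=(h_1,h_2)$. Then $Ah=(\eta_1,\eta_2+h_2/\epsilon)$, where $\eta$ is uniform on a circle centered at the origin, so
\[
Q(sh,t)=(s\eta_1-t)^2+s^2(\eta_2+h_2/\epsilon)^2 .
\]
Since $(\eta_1,\eta_2)\distd(-\eta_1,\eta_2)$, the law of this form in $(s,t)$ does not change if $t$ is replaced by $-t$, that is, if $v$ is replaced by $-v$. By Theorem \ref{thm:sections} below, the model is $2$-equivalent to one in which every storm moves west.

\section{Identifiability of the velocity law}

\subsection{Main results}
We begin by describing the information carried by $k$ locations. The proofs of this and all later results are in the Appendix.

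\begin{theorem}[What $k$ locations see]\label{thm:sections}
Let $1\le k\le d+1$ and $y>0$. The following are equivalent for two attribute laws.
\begin{enumerate}
\item[(a)] They are $k$-equivalent.
\item[(b)] For all $x_1,\ldots,x_k$, they give the same law to $\{\bone{Y(x_i,t)>y}:1\le i\le k,\ t\in\bbR\}$.
\item[(c)] For every linear subspace $H\subset\bbR^d$ of dimension $k-1$, they give the same law to the restriction of $Q$ to $H\times\bbR$.
\end{enumerate}
\end{theorem}

Thus $k$-equivalence does not depend on the kernel. Also, for purposes of identification, nothing is lost by discarding magnitudes and keeping only the times spent above one threshold. The next result lists features of $\pi$ that can be recovered.

\begin{theorem}[Identified features]\label{thm:positive}
Let $\pi_+$ and $\pi_-$ be attribute laws.
\begin{enumerate}
\item[(i)] If they are $(d+1)$-equivalent, then $\pi_+=\pi_-$.
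\item[(ii)] If they are $d$-equivalent, they have the same axis law.
\item[(iii)] If they are $2$-equivalent, they give the same law to the slowness $p$. If in addition $v$ and $\Lambda$ are independent under both, they have the same velocity law.
\end{enumerate}
\end{theorem}

Our main theorem is a converse. Let $U\subset\bbR^d$ be open and convex, for instance all of $\bbR^d$ or a ball of plausible velocities. Call a velocity law \emph{regular on $U$} if it has a density that is continuous and positive on $U\setminus\{0\}$ and zero outside $U$.

\begin{theorem}[Velocity laws that can be confused]\label{thm:main}
Let $\mu_+$ and $\mu_-$ be regular on $U$. There exist $k$-equivalent attribute laws $\pi_+$ and $\pi_-$ with velocity laws $\mu_+$ and $\mu_-$
\begin{enumerate}
\item[(i)] for $k\ge d+1$, if and only if $\mu_+=\mu_-$;
\item[(ii)] for $k=d$, if and only if $\mu_+$ and $\mu_-$ have the same axis law;
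\item[(iii)] for $k\le d-1$, always.
\end{enumerate}
When they exist, they can be chosen so that $\tr\Lambda+v'\Lambda v\le1$ almost surely under both.
\end{theorem}

For example, suppose that $v$ has a nondegenerate normal distribution in the plane, with any mean. By (ii), suitable shapes make its law indistinguishable, at all pairs of locations, from the law of $100v$. Other shapes do the same for $-v$. The last sentence of the theorem ensures that the exceedance rate in \citep[Theorem 3.4]{jw} is finite, so the waiting times in these models are not degenerate. Some regularity is needed in Theorem \ref{thm:main}: atoms of the velocity law are visible to pairs, because $\P[v=v_0]=\P[Q(v_0,1)=0]$.

The shapes in Theorem \ref{thm:main} are constructed for the purpose. The loss of identifiability, however, is not confined to special models.

\begin{theorem}[The mean velocity is not identified]\label{thm:local}
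Suppose that $\E_\pi|v|<\infty$, and that $\pi$ dominates a positive multiple of Lebesgue measure on a nonempty open set $N\subset\cA$. Then some attribute law is $d$-equivalent to $\pi$, agrees with $\pi$ outside $N$, and has a different mean velocity.
\end{theorem}

This applies to the planar simulation model of \citep[\S4]{jw}, in which shape and velocity are independent. By Theorem \ref{thm:positive}(iii), they cannot be independent under the second law. So the assumption of independence restores identifiability of the velocity law, but it cannot be confirmed from the laws of pairs.

\subsection{Results on composite likelihood and $\gd$}
A composite likelihood of order $n$ uses the \emph{$n$-variate distributions} of $Y$, that is, its laws at sets of $n$ points of space-time. These can carry less information than $n$ complete time series.

\begin{corollary}[Order of composite likelihood]\label{cor:composite}
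Any two laws regular on $U$ are the velocity laws of two MSV processes with the same $d$-variate distributions. If $\varphi$ is the standard Gaussian density, the $(d+1)$-variate distributions determine $\pi$.
\end{corollary}

In the plane there are thus three levels. Bivariate distributions identify no feature of a regular velocity law, pairs of time series identify its axis law, and triples of time series identify the whole model. The next result concerns the asymmetry of waiting times.

\begin{corollary}[Symmetric waiting times under any wind]\label{cor:symmetric}
Every law regular on $\bbR^d$ is the velocity law of an MSV process for which
\[
Z(x_1,x_2)\distd Z(x_2,x_1),\qquad\text{and hence}\qquad \gd(x_1,x_2)=\gd(x_2,x_1),
\]
for all locations $x_1,x_2$ and every common threshold $y$.
\end{corollary}

\subsection{Rotations and reflections}
All of the negative results come from one construction. Let $O_+$ and $O_-$ be uniformly distributed on the $d\times d$ orthogonal matrices of determinant $+1$ and $-1$, respectively.

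\begin{lemma}[Basic pair]\label{lem:pair}
Let $B,C,D$ be $d\times d$ matrices such that $A_\pm:=B(D+O_\pm)C$ are almost surely invertible, and let $g\in\bbR^d\setminus\{0\}$. Then the laws of
\[
(v_+,\Lambda_+):=(A_+^{-1}g,\;A_+'A_+)\qquad\text{and}\qquad (v_-,\Lambda_-):=(A_-^{-1}g,\;A_-'A_-)
\]
are $d$-equivalent.
\end{lemma}

For $d=2$, the two families of matrices are the two circles in \'Asgeirsson's mean value theorem, as used by John \citep{john1938} in the study of line integrals.

The lemma gives an example with mild shapes. Identify $\bbR^2$ with the complex plane. Let $\theta$ be a uniform angle, let $g=1$, and for $r>0$ with $r\ne1$ put
\[
A_+z:=z+re^{i\theta}z,\qquad A_-z:=z+re^{i\theta}\bar z .
\]
The storms of the first model are circular, and those of the second are ellipses with axis ratio $(1+r)/|1-r|$. Their velocities are
\[
v_+=\frac1{1+re^{i\theta}},\qquad v_-=\frac{1-re^{i\theta}}{1-r^2}.
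\]
For $r=1/2$ the axis ratio is $3$, and the mean velocities are $1$ and $4/3$. For $r=2$ the axis ratio is again $3$, all speeds lie in $[1/3,1]$, and the mean velocities are $0$ and $-1/3$. Circular storms with no mean drift can therefore be confused with moderately elongated storms that have a substantial one.

\section{Discussion}
Pairs of locations measure the slowness $p$. Converting slowness to velocity requires the shape of the same storm, and that requires the storm to be seen at $d+1$ locations at once. A network of non-collinear gauges already records such information. It is lost when the analysis is reduced to pairs. By Theorem \ref{thm:sections}, an extension of the waiting time approach to triples in the plane could still work with the exceedances of a single threshold.

Prior knowledge about shape limits the damage. Suppose that the longest axis of every storm is at most $\kappa$ times its shortest. The Cauchy--Schwarz and Kantorovich inequalities then give $1\le|v||p|\le(\kappa+\kappa^{-1})/2$. By Theorem \ref{thm:positive}(iii), the mean speeds of two such $2$-equivalent models differ by at most this factor. Very large errors in speed thus require very elongated storms.

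Our positive results use all configurations of locations and continuous time, and take $\beta$, $\delta$ and $\varphi$ as known. We have not treated a fixed finite network or rates of estimation, and we have proved that $(d+1)$-variate distributions suffice only for the Gaussian kernel. The negative results remain valid when less is observed or less is known.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:sections}}
Clearly (a) implies (b). We show that (c) implies (a), and then, in two steps, that (b) implies (c).

\subsection{Finite-dimensional distributions}
Write $w=(x,t)$, and let $Y_\omega(w)$ be the contribution of the storm $\omega$ to \eqref{eq:msv}. Fix points $w_i=(x_i,t_i)$ for $1\le i\le n$, and put $T:=\max t_i-\min t_i$. Let $F:[0,\infty)^n\to[0,\infty)$ be continuous, homogeneous of degree one, and zero whenever one of its arguments is zero. Integrate over $u$, change variables from $\xi$ to $\eta:=\Lambda^{1/2}(\xi-v\sigma)$, and integrate over $\tau$ and $\sigma$, as in \citep[Theorem 3.8]{jw}. This gives
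\begin{equation}\label{eq:master}
\nu\big\{F\big(Y_\omega(w_1),\ldots,Y_\omega(w_n)\big)>1\big\}
=\frac\beta\delta e^{-\delta T}\,\E_\pi\int_{\bbR^d}F\big(\varphi(Lw_1-\eta),\ldots,\varphi(Lw_n-\eta)\big)\,d\eta,
\end{equation}
where $L(x,t):=\Lambda^{1/2}(x-tv)$. Since $\varphi$ is radial, the inner integral depends only on the numbers $|Lw_i-Lw_j|^2=Q(w_i-w_j)$. In particular, $L$ may be replaced by any linear map $\bbR^{d+1}\to\bbR^d$ with $|Lw|^2=Q(w)$.

With $F(z)=\min_i z_i/y_i$, the left side of \eqref{eq:master} is $\nu(\cap_iB_i)$, where $B_i:=\{Y_\omega(w_i)>y_i\}$. Also
\begin{equation}\label{eq:void}
\P[Y(w_i)\le y_i\text{ for all }i]=\exp\{-\nu(\cup_iB_i)\}.
\end{equation}
Inclusion-exclusion now gives the following.

\begin{lemma}\label{lem:fdd}
The law of $(Y(w_i))_{i\le n}$ depends on $\pi$ only through the law of $(Q(w_i-w_j))_{i,j\le n}$.
\end{lemma}

If the $w_i$ involve at most $k$ locations, their differences lie in some $H\times\bbR$ with $\dim H=k-1$. Hence (c) implies (a).

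\subsection{Change of kernel}
For a finite nonempty set $S\subset\bbR^{d+1}$, put
\[
m_\varphi(S):=\E_\pi\int_{\bbR^d}\min_{w\in S}\varphi(Lw-\eta)\,d\eta .
\]
Suppose that $\pi_+$ and $\pi_-$ satisfy (b). By \eqref{eq:void}, inclusion-exclusion and \eqref{eq:master}, they give the same value to $m_\varphi(S)$ whenever $S$ involves at most $k$ locations. This class of sets is closed under dilation. The next lemma therefore lets us replace $\varphi$ by the standard Gaussian density $\phi$. Its proof writes a kernel as a mixture of balls, as is done for two points in \citep[Proposition 2]{strokorb2015}.

\begin{lemma}\label{lem:kernel}
If $\pi_+$ and $\pi_-$ give the same value to $m_\varphi(\lambda S)$ for all $\lambda>0$, they give the same value to $m_\phi(S)$.
\end{lemma}

\begin{proof}
Let $b_d$ be the volume of the unit ball. For a finite nonempty $X\subset\bbR^d$, set
\[
\Psi(X):=b_d^{-1}\vol\{\eta:|z-\eta|<1\text{ for all }z\in X\}.
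\]
The function $\lambda\mapsto\Psi(\lambda X)$ is continuous and tends to one as $\lambda\to0$. It is non-increasing: we may translate $X$ to contain the origin, and then a ball containing $\lambda X$ contains $\lambda'X$ for all $0<\lambda'<\lambda$. Hence
\[
J(s):=\E_{\pi_+}\Psi(e^sLS)-\E_{\pi_-}\Psi(e^sLS)
\]
is the distribution function of a finite signed measure $dJ$ on $\bbR$.

For $0<a<\varphi(0)$, the set $\{\varphi>a\}$ is an open ball of some radius $r(a)\in(0,\infty)$. Give $a$ the probability density $b_d\,r(a)^d$ and put $\rho:=r(a)$. Integrating over level sets,
\begin{equation}\label{eq:layer}
\int\min_{z\in X}\varphi(z-\eta)\,d\eta=\E\,\Psi(X/\rho),\qquad \E\rho^{-d}=b_d\,\varphi(0)<\infty .
\end{equation}
The hypothesis says that $\E J(s-\log\rho)=0$ for all $s$. That is, the convolution of $dJ$ with the law of $\log\rho$ is zero.

The function $z\mapsto\E\rho^{-z}$ is continuous on the strip $0\le\operatorname{Re}z\le d$, holomorphic inside it, and equal to one at $z=0$. By Schwarz reflection it cannot vanish on a segment of the imaginary axis. So the characteristic function of $\log\rho$ is nonzero on a dense set. The Fourier transform of $dJ$ vanishes on that set, and by continuity everywhere. Thus $J\equiv0$. Applying \eqref{eq:layer} with $\phi$ in place of $\varphi$ completes the proof.
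\end{proof}

\subsection{The Gaussian kernel}
Fix $H$ of dimension $k-1$. It remains to show that the values of $m_\phi(S)$, for sets $S$ involving at most $k$ locations, determine the law of $Q$ on $H\times\bbR$.

Choose measurably a $(d-1)\times d$ matrix $q$ with $q'q=R$. By \eqref{eq:Q} we may take $L(x,t)=(\sqrt c\,(t-p'x),\,qx)$. Write $\eta=(\sqrt c\,t_0,\zeta)$, with $t_0\in\bbR$ and $\zeta\in\bbR^{d-1}$. Using $e^{-a}=\int_a^\infty e^{-\ell}d\ell$, we get
\[
m_\phi(S)=\phi(0)\,\sM\{S\subset E\},
\]
where $\sM$ is the measure $\sqrt c\,e^{-\ell}\,d\ell\,dt_0\,d\zeta\,\pi(dv\,d\Lambda)$ on $\{\ell>0\}$, and
\[
E:=\big\{(x,t):c\,(t-p'x-t_0)^2+|qx-\zeta|^2<2\ell\big\}.
\]

Let $x_1=0$, and let $x_2,\ldots,x_k$ be a basis of $H$. Put $h_i:=|qx_i-\zeta|^2/2$ and $h^*:=\max_ih_i$. The open intervals $I_i:=\{t:(x_i,t)\in E\}$ are all nonempty exactly when $\ell>h^*$. In that case $I_i$ has midpoint $t_0+p'x_i$ and squared half-length $2(\ell-h_i)/c$.

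Take $S$ to consist of the points $(x_i,l_i)$ and $(x_i,r_i)$, where $l_i\le r_i$. We then know the finite number $\sM\{I_i\supset[l_i,r_i]\text{ for all }i\}$. In the space of $k$-tuples of nonempty bounded open intervals, events of this form are closed under intersection and generate the Borel sets, and countably many of them cover the space. So they determine the image of $\sM$, restricted to $\{\ell>h^*\}$, under $(I_1,\ldots,I_k)$.

From these intervals we can read off $t_0$ and
\[
\Delta:=(p'x_i)_{i\le k},\qquad z:=(\ell-h^*)/c,\qquad \Theta:=\big((h^*-h_i)/c\big)_{i\le k}.
\]
Neither $\Delta$ nor $\Theta$ depends on $\ell$ or $t_0$. For every Borel set $B$ and every $s>0$, we therefore know
\[
\sM\{0\le t_0\le1,\ z>s,\ (\Delta,\Theta)\in B\}
=\E_\pi\int_{\bbR^{d-1}}\sqrt c\,e^{-cs}\,e^{-h^*}\bone{(\Delta,\Theta)\in B}\,d\zeta .
\]
This is finite, because $\sqrt c\,e^{-cs}$ and $\int e^{-h^*}d\zeta$ are bounded. As a function of $s$ it is a Laplace transform in the variable $c$. By uniqueness of Laplace transforms, and since $c>0$, we know the image of the finite measure $e^{-h^*}d\zeta\,d\pi$ under $(c,\Delta,\Theta)$.

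Let bars denote averages over $i$, so that $c\,\bar\Theta=h^*-\bar h$. For bounded measurable $f\ge0$, integrate $f(c,\Delta)\exp(c\,\bar\Theta)$ against that image. Completing the square in $\zeta$, the result is
\begin{equation}\label{eq:laplace}
\E_\pi\Big[f(c,\Delta)\int e^{-\bar h}\,d\zeta\Big]
=\int e^{-|\zeta|^2/2}d\zeta\;\cdot\;\E_\pi\big[f(c,\Delta)\,e^{-\tr(R\Sigma)/2}\big],
\end{equation}
where $\Sigma:=k^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)'$.

For each basis, $\Delta$ is a one-to-one linear function of the projection $p_H$ of $p$ onto $H$. So $f(c,\Delta)$ may be any bounded nonnegative measurable function of $(c,p_H)$. As the basis varies, $\Sigma$ runs over all positive semidefinite matrices with range $H$. A second use of the uniqueness of Laplace transforms shows that \eqref{eq:laplace} determines the joint law of $c$, $p_H$ and the restriction of the form $R$ to $H$. By \eqref{eq:Q}, these determine $Q$ on $H\times\bbR$. \qed

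\section{Proof of Theorem \ref{thm:positive}}
We need a version of the Cram\'er--Wold theorem for forms of low rank.

\begin{lemma}\label{lem:rank}
Let $R$ be a random positive semidefinite form on $\bbR^n$, of rank at most $m\le n$. Its law is determined by the laws of its restrictions to the $m$-dimensional subspaces.
\end{lemma}

\begin{proof}
Write $R=q'q$, with $q$ a measurably chosen $m\times n$ matrix. Let $O$ be an independent Haar orthogonal $m\times m$ matrix. For any $n\times m$ matrix $X$, the square matrix $qX$ is an orthogonal matrix times $(X'RX)^{1/2}$. By invariance of Haar measure,
\[
\E\exp\{i\tr(OqX)\}=\E\exp\big\{i\tr\big(O(X'RX)^{1/2}\big)\big\}.
\]
The right side is determined by the law of $R$ on an $m$-dimensional subspace containing the range of $X$. The left side is the characteristic function of $Oq$, and $R=(Oq)'(Oq)$.
\end{proof}

We now prove Theorem \ref{thm:positive}, using Theorem \ref{thm:sections}(c) throughout. For (i), take $H=\bbR^d$. For (ii), note that $x'Rx=\min_tQ(x,t)$, so the law of $R$ on each hyperplane is determined. Since $R$ has rank $d-1$, Lemma \ref{lem:rank} gives the law of $R$, and hence that of its kernel $\bbR v$.

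For (iii), $p'x$ is the minimizer of $t\mapsto Q(x,t)$. Its law is determined for each $x$, and the Cram\'er--Wold theorem gives the law of $p$. Next, given $(v,\Lambda)$, let $X$ be normal with mean zero and covariance $\Lambda$. Then
\[
\E\exp\{i(X'x-tX'v)\}=\E\,e^{-Q(x,t)/2},
\]
so the law of $(X,X'v)$ is determined. If $v$ is independent of $\Lambda$, it is independent of $X$. In that case $\E[e^{iX'v}\mid X]$ is the characteristic function of $v$ evaluated at $X$. This function is continuous and $X$ has full support, so the velocity law is determined. \qed

\section{Proof of Lemma \ref{lem:pair} and Theorem \ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:pair}}
The two forms are $Q_\pm(x,t)=|B(D+O_\pm)Cx-tg|^2$. Given a hyperplane $H$, let $J_H$ be the reflection that fixes $CH$ pointwise. Then $O_+J_H\distd O_-$, and $O_+J_HCx=O_+Cx$ for all $x\in H$. So $Q_+$ and $Q_-$ have the same law on $H\times\bbR$, and Theorem \ref{thm:sections} applies. \qed

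\subsection{Matched pairs}
We prove parts (ii) and (iii) of Theorem \ref{thm:main} together. Call two finite measures $\pi_\pm$ on $\cA$ a \emph{matched pair} if they have the same image under the restriction of $Q$ to $W$, for every $W$ in one of the following families.
\begin{itemize}
\item[] \emph{Case I:} all $W=H\times\bbR$, with $H$ a hyperplane through the origin of $\bbR^d$.
\item[] \emph{Case II:} all linear subspaces $W\subset\bbR^{d+1}$ of dimension $d-1$.
\end{itemize}
For probability measures, Case I is $d$-equivalence. Case II implies $(d-1)$-equivalence and, by Lemma \ref{lem:fdd}, equality of all $d$-variate distributions.

Every subspace in Case II lies in one from Case I, so a pair matched in Case I is matched in Case II. In either case, matched pairs are preserved by positive multiples, by mixtures, and by countable sums of finite total mass. They are also preserved by the maps
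\begin{equation}\label{eq:maps}
(v,\Lambda)\mapsto(v,\epsilon\Lambda),\qquad (v,\Lambda)\mapsto\big(Gv,\,(G^{-1})'\Lambda G^{-1}\big),
\end{equation}
for $\epsilon>0$ and invertible $G$. These send $Q(x,t)$ to $\epsilon Q(x,t)$ and $Q(G^{-1}x,t)$. In Case II we may also add a fixed vector $v_0$ to all velocities, provided they remain nonzero, since this sends $Q(x,t)$ to $Q(x-tv_0,t)$.

\subsection{Moving one velocity to another}
For distinct $a_+,a_-\in\bbR^d$ and $b>0$, let $\cE_b(a_+,a_-)$ be the surface of the ellipsoid of revolution with poles $a_\pm$ and equatorial radius $b\,|a_+-a_-|/2$. It meets the line through $a_\pm$ only at the poles.

\begin{lemma}\label{lem:poles}
Suppose that $0\notin\cE_b(a_+,a_-)$. In Case I, suppose also that $\bbR a_+=\bbR a_-$. Then there is a sequence of matched pairs of compactly supported attribute laws whose velocity laws are carried by $\cE_b(a_+,a_-)$ and converge weakly to the point masses at $a_+$ and $a_-$, respectively.
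\end{lemma}

\begin{proof}
Consider Case I. After a rotation, $a_\pm=\alpha_\pm e_1$ with $\alpha_\pm$ distinct and nonzero. Put
\[
\lambda:=\frac{\alpha_++\alpha_-}{\alpha_--\alpha_+},\qquad \gamma:=\frac{2\alpha_+\alpha_-}{\alpha_--\alpha_+},
\]
so that $|\lambda|\ne1$ and $\alpha_\pm=\gamma/(\lambda\pm1)$. Take $r>0$ strictly on the same side of one as $|\lambda|$, and set
\[
\theta:=\Big(\frac{r^2-1}{\lambda^2-1}\Big)^{1/2},\qquad
D_r:=\diag(\lambda,r,\ldots,r),\qquad
C^{-1}:=\gamma\,\diag(1,b\theta,\ldots,b\theta).
\]
The matrix $D_r$ either lengthens every nonzero vector or shortens every nonzero vector. So $D_r+O$ is invertible for every orthogonal $O$. Lemma \ref{lem:pair}, with $B=I$, $D=D_r$ and $g=e_1$, gives a matched pair. It is compactly supported, since the attributes are continuous functions of $O$.

Write $z=(z_1,z_\perp):=(D_r+O)^{-1}e_1$, so that the velocity is $v=\gamma\,(z_1,b\theta z_\perp)$. We have $|z|^2=|Oz|^2=|e_1-D_rz|^2$. Expanding and dividing by $\lambda^2-1$ gives
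\[
\Big(z_1-\frac1{\lambda+1}\Big)\Big(z_1-\frac1{\lambda-1}\Big)+\theta^2|z_\perp|^2=0 .
\]
Equivalently, $(v_1-\alpha_+)(v_1-\alpha_-)+|v_\perp|^2/b^2=0$, which is the equation of $\cE_b(a_+,a_-)$.

Now let $r\to1$. The identity we need is a special case of the Schur complement map between orthogonal groups \citep{neretin2002}, and we verify it directly. Let $O_{22}$ be the lower right $(d-1)\times(d-1)$ block of $O$, and let $P:=\diag(0,1,\ldots,1)$. The matrix $(P+O)O'=I+PO'$ has first row $e_1'$ and lower right block $I+O_{22}'$. Hence $\det(P+O)=\det O\,\det(I+O_{22})$. By linearity of the determinant in the first row,
\[
\det(D_1+O)=(\lambda+\det O)\,\det(I+O_{22}).
\]
The last factor is real analytic on each of the two components of the orthogonal group, and is nonzero at $\diag(\pm1,1,\ldots,1)$. It is therefore nonzero almost surely. So, for $O=O_\pm$, the vector $z$ converges almost surely to $(D_1+O_\pm)^{-1}e_1$. By Cramer's rule, the first coordinate of this limit is exactly $1/(\lambda\pm1)$. Since $\theta\to0$, we conclude that $v_\pm\to\alpha_\pm e_1$ almost surely.

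In Case II, put $v_0:=(a_++a_-)/2$. Apply Case I to the points $a_\pm-v_0$, and then add $v_0$ to all velocities.
\end{proof}

\subsection{Matching a fixed fraction of the mass}
Put $U_0:=U\setminus\{0\}$. The next lemma turns the weak approximations of Lemma \ref{lem:poles} into densities that fit under the targets.

\begin{lemma}\label{lem:fraction}
Let $f_+$ and $f_-$ be positive continuous functions on $U_0$ with the same finite integral $M$. In Case I, suppose that the measures $f_\pm(v)\,dv$ have the same image under $v\mapsto\bbR v$. Then there is a compactly supported matched pair, each member of mass at least $M/8$, whose velocity marginals are carried by $U_0$ and have continuous densities at most $f_+/2$ and $f_-/2$.
\end{lemma}

\begin{proof}
\emph{Coupling.} Choose a measure $\Gamma$ on $U_0\times U_0$ with marginals $f_\pm(v)\,dv$, as follows. In Case I, give the two coordinates the same axis and make them conditionally independent given that axis. By polar coordinates the conditional laws have no atoms, so $\Gamma$ is carried by pairs $a_+\ne a_-$ with $\bbR a_+=\bbR a_-$. In Case II, take the product measure divided by $M$. As $d\ge2$, it is carried by linearly independent pairs.

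In either case, choose a compact set $\cK$ of such pairs with $\Gamma(\cK)\ge M/2$. For small $b$, the compact set
\[
K:=\bigcup_{(a_+,a_-)\in\cK}\cE_b(a_+,a_-)
\]
lies in $U_0$. Indeed, by convexity the segments $[a_+,a_-]$ fill a compact subset of $U$, and $K$ lies within distance $O(b)$ of that subset. In Case II the segments avoid the origin. In Case I the origin is on the axis of each ellipsoid but is not a pole, so it is not in $K$.

\emph{Approximation.} Let $m_\pm$ be the marginals of the restriction of $\Gamma$ to $\cK$. They are carried by $K$ and satisfy $m_\pm\le f_\pm(v)\,dv$. Approximate this restriction weakly by finitely supported measures on $\cK$ of the same mass, and apply Lemma \ref{lem:poles} to each atom. A diagonal choice gives compactly supported matched pairs $\pi^n_\pm$ of mass $\Gamma(\cK)$, whose velocity marginals $m^n_\pm$ are carried by $K$ and converge weakly to $m_\pm$.

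\emph{Smoothing.} Let $K'\subset U_0$ be a compact neighborhood of $K$. Let $G$ be a random $d\times d$ matrix with a continuous, compactly supported density. Take its support so close to $I$ that, on this support, $G$ is invertible and
\begin{equation}\label{eq:near}
Gv\in K',\qquad f_\pm(v)\le\tfrac32\,|\det G|\,f_\pm(Gv)\qquad\text{for all }v\in K.
\end{equation}
For $v\ne0$, the vector $Gv$ has a density $\psi(v,\cdot)$, and $\psi$ is jointly continuous. To see this, choose $j$ with $v_j\ne0$, solve $Gv=z$ for the $j$th column of $G$, and integrate over the other columns. For a finite measure $m$ on $K$, put $(\psi m)(z):=\int\psi(v,z)\,m(dv)$. This function is continuous and vanishes outside $K'$.

By \eqref{eq:near}, the image of $m_\pm$ under each fixed $G$ has density at most $\frac32f_\pm$. Hence $\psi m_\pm\le\frac32f_\pm$. The functions $\psi(\cdot,z)$, for $z\in K'$, are uniformly bounded and equicontinuous on $K$. Weak convergence therefore implies that $\psi m^n_\pm\to\psi m_\pm$ uniformly. Since $f_\pm$ are bounded away from zero on $K'$, we have $\psi m^n_\pm\le2f_\pm$ for all large $n$.

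Fix such an $n$. Apply the second map in \eqref{eq:maps} to $\pi^n_\pm$, average over $G$, and divide by four. The resulting matched pair has velocity densities $\frac14\psi m^n_\pm\le f_\pm/2$ and mass $\Gamma(\cK)/4\ge M/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The necessity of the conditions in (i) and (ii) follows from Theorem \ref{thm:positive}. For sufficiency in (i), use $\Lambda=I/(d+|v|^2)$ in both models.

For sufficiency in (ii) and (iii), we work in Cases I and II respectively. Let $f^0_\pm$ be the densities of $\mu_\pm$. Given $f^n_\pm$, apply Lemma \ref{lem:fraction} to obtain a matched pair $\pi_{n,\pm}$ with velocity densities $g^n_\pm$, and put
\[
f^{n+1}_\pm:=f^n_\pm-g^n_\pm .
\]
These functions are again positive and continuous on $U_0$, with equal integrals. In Case I, Theorem \ref{thm:positive}(ii) shows that $g^n_+$ and $g^n_-$ have the same axis measure, and hence so do $f^{n+1}_+$ and $f^{n+1}_-$. The construction can therefore be repeated.

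The integral of $f^n_\pm$ is at most $(7/8)^n$, so $\sum_ng^n_\pm=f^0_\pm$ almost everywhere. Each pair $\pi_{n,\pm}$ has compact support. Using the first map in \eqref{eq:maps}, which does not affect velocities, we may arrange that $\tr\Lambda+v'\Lambda v\le1$ on that support. Then $\pi_\pm:=\sum_n\pi_{n,\pm}$ is a matched pair of attribute laws with velocity laws exactly $\mu_\pm$. \qed

\section{Proof of Theorem \ref{thm:local}}
Let $(v_0,\Lambda_0)$ be uniform on a closed ball in $N$ with center $(v^*,\Lambda^*)$, and independent of $O_\pm$. Note that $v^*\ne0$. Put $G_\pm:=I+\epsilon O_\pm$ for $0<\epsilon<1$, and let $\pi_\pm$ be the law of
\[
\big(G_\pm^{-1}v_0,\;G_\pm'\Lambda_0G_\pm\big).
\]
Given $(v_0,\Lambda_0)$, this is the pair in Lemma \ref{lem:pair} with $B=\epsilon\Lambda_0^{1/2}$, $C=I$, $D=\epsilon^{-1}I$ and $g=\Lambda_0^{1/2}v_0$. So $\pi_+$ and $\pi_-$ are $d$-equivalent.

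Given $O_\pm$, the displayed attributes are an invertible linear function of $(v_0,\Lambda_0)$, and this function is uniformly close to the identity when $\epsilon$ is small. For such $\epsilon$, the laws $\pi_\pm$ are carried by $N$ and have bounded densities. Hence $\pi+s(\pi_+-\pi_-)$ is an attribute law for small $s>0$. It agrees with $\pi$ outside $N$, and it is $d$-equivalent to $\pi$ by Theorem \ref{thm:sections}(c).

It remains to show that $\pi_+$ and $\pi_-$ have different mean velocities. Let $O$ be Haar distributed on the full orthogonal group. Expanding $G_\pm^{-1}$ in a geometric series,
\[
\E_{\pi_+}v-\E_{\pi_-}v=2\sum_{n\ge0}(-\epsilon)^n\,\E[(\det O)\,O^n]\,v^* .
\]
Consider $\det O$ times a monomial in the entries of $O$. By changing the sign of one row or column, we see that its mean is zero unless every row and every column appears in the monomial. So the terms with $n<d$ vanish.

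In degree $d$, only the monomials $\prod_iO_{i\varsigma(i)}$ with $\varsigma$ a permutation can contribute. Permuting columns and using $\E(\det O)^2=1$ gives
\[
\E\Big[\det O\,\prod_iO_{i\varsigma(i)}\Big]=\frac{\sgn\varsigma}{d!}.
\]
No such monomial occurs in an off-diagonal entry of $O^d$. Each diagonal entry contains one for each of the $(d-1)!$ cycles of length $d$, and no others. Thus $\E[(\det O)\,O^d]=(-1)^{d-1}I/d$, and
\[
\E_{\pi_+}v-\E_{\pi_-}v=-\frac2d\,\epsilon^d\,v^*+o(\epsilon^d).
\]
This is nonzero for small $\epsilon$. \qed

\section{Proof of Corollaries \ref{cor:composite} and \ref{cor:symmetric}}

\subsection{Proof of Corollary \ref{cor:composite}}
The first statement follows from Lemma \ref{lem:fdd} and the matched pair constructed for Case II in Appendix \ref{app:main}.

For the second, the law of $(Y(w_1),\ldots,Y(w_{d+1}))$ determines its exponent measure, and hence the left side of \eqref{eq:master}. Take $F$ to be the geometric mean. For $\varphi=\phi$, completing the square shows that the right side of \eqref{eq:master} is
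\[
\frac\beta\delta\,e^{-\delta T}\,\E_\pi\,e^{-\tr(Q\Sigma)/2},\qquad
\Sigma:=\frac1{d+1}\sum_i(w_i-\bar w)(w_i-\bar w)',
\]
where $Q$ is identified with its matrix. Let $W\subset\bbR^{d+1}$ be a subspace of dimension $d$. As the $w_i$ vary over affinely independent points of $W$, the matrix $\Sigma$ runs over all positive semidefinite matrices with range $W$. Uniqueness of Laplace transforms gives the law of $Q$ on $W$. Since $Q$ has rank $d$, Lemma \ref{lem:rank} gives the law of $Q$, and hence $\pi$. \qed

\subsection{Proof of Corollary \ref{cor:symmetric}}
Let a check denote the image of a measure under $v\mapsto-v$. This map sends $Q(x,t)$ to $Q(-x,t)$, so it preserves $d$-equivalence. A law $\mu$ regular on $\bbR^d$ has the same axis law as $\check\mu$. By Theorem \ref{thm:main}(ii), there are $d$-equivalent laws $\pi_+$ and $\pi_-$ with velocity laws $\mu$ and $\check\mu$.

Put $\pi:=(\pi_++\check\pi_-)/2$. It has velocity law $\mu$, and it is $d$-equivalent, hence $2$-equivalent, to $\check\pi=(\pi_-+\check\pi_+)/2$. If $Y$ has attribute law $\pi$, then $Y(-x,t)$ has attribute law $\check\pi$. Therefore
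\[
\big(Y(x_1,\cdot),Y(x_2,\cdot)\big)\distd\big(Y(-x_1,\cdot),Y(-x_2,\cdot)\big)\distd\big(Y(x_2,\cdot),Y(x_1,\cdot)\big),
\]
where the second step is a translation by $x_1+x_2$. Each storm's contribution is right-continuous in time, so the waiting times are functions of the values of these processes at rational times. The result follows. \qed

\end{document}
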